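# Minimax-optimal tubes for robust MPC with Gaussian process models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control (MPC) for Gaussian process (GP) models usually propagates a pointwise confidence band. We determine how small the predicted tubes can be. We consider smooth, incrementally stabilizable, continuous-time systems with an unknown scalar function of $q\ge2$ features. The function lies in a known ball of the Matérn space of smoothness $\nu>1$, and the features have relative degree $r$ and can be steered sideways. Consider all undisturbed trajectories whose features move at a given minimum speed. With $N$ noisy measurements at predetermined locations, the smallest tube radius that can be certified for them is of exact order
$$N^{-\frac{\nu+1/2}{2\nu+q+1/r}} .$$
The lower bound, proved for Gaussian noise, holds for every system in this class, every prediction method and every feedback. Tubes that rely only on a pointwise band are polynomially larger. The rate is attained by a scalar tube driven by time integrals of the model error, and this tube yields a recursively feasible adaptive MPC scheme. For space-filling data collected in closed loop, we attain the rate for $r=1$ up to a logarithm. In an example, the same rate is the minimax excess cost over all causal controllers.

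## 1 Introduction

Model predictive control (MPC) with a learned model must keep a margin to the constraints that covers the model error. Gaussian processes (GPs) are attractive for this purpose because they provide rigorous error bounds, see the review [2]. Robust GP-MPC schemes convert these bounds into a tube around the planned trajectory. The radius of the tube determines how much of the constraint set the controller can use.

The established robust schemes propagate a pointwise band $|g-\mu|\le w$ on the unknown function $g$. Koller et al. [3] propagate it with ellipsoids. Dubied, Lahr, Zeilinger and Köhler [1], whose formulation is our starting point, use a contraction metric and a scalar differential equation. They also obtain recursive feasibility under online model updates.

Such schemes let the error take its worst value at every time, although $g$ is one fixed function. This is a recognized source of conservatism [4]. Predictions that retain the correlation along the trajectory have been obtained by approximation [5] and by sampling [4]. For Matérn kernels, the number of sampled functions in the guarantee of [4] is exponential in a power of the inverse tolerance. These works do not identify how much of the margin is unavoidable.

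In statistics, a *single* trajectory of an autonomous system is known to be easier to estimate than its vector field [6,7]. The same is true of the integral of a function over a single submanifold [8]. However, a controller selects its plan from an infinite-dimensional family after seeing the data. It is therefore attracted to plans along which the noise happened to look favorable. To our knowledge, neither the best achievable tube radius nor a scheme attaining it was known.

*Contribution:* We answer both questions for Matérn kernels and predetermined measurement locations.

1. We construct a scalar tube driven by time integrals of the model error. Given any set of candidate models, and for small radii without disturbances, it is within a constant factor of the best tube under any feedback (Thm. 1).
2. We prove that the minimax tube radius is of order $N^{-\alpha}$, whereas tubes based on a pointwise band cannot beat $N^{-\alpha_0}$ (Thm. 2). Here
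$$\alpha=\frac{\nu+1/2}{2\nu+q+1/r}\;>\;\alpha_0=\frac{\nu}{2\nu+q}.\tag{1}$$
3. We embed the tube in an adaptive MPC scheme that is recursively feasible and safe with a chosen probability (Thm. 3).
4. We show in an example that no causal controller, tube-based or not, has a worst-case excess cost of smaller order than $N^{-\alpha}$ (Thm. 4).

The rate in item 2 requires (i) a known norm bound and smoothness $\nu>1$, (ii) incremental stabilizability, and (iii) features that have relative degree $r$, can be steered sideways and keep moving. The lower bounds use Gaussian noise. The rate describes the part of the tube caused by the unknown function; bounded disturbances add the usual constant term.

*Outline:* Section 2 introduces the setup, Section 3 constructs the tube, and Section 4 states the minimax theorem. Section 5 treats online data and the MPC scheme, and Section 6 contains the example. All proofs are in Appendix A.

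*Notation:* We write $\|\cdot\|$ for the Euclidean norm and set $\|(x,u)\|=\max\{\|x\|,\|u\|\}$. Distances between signals on a common time interval are measured in the supremum norm. The set $\mathbb Z_\epsilon$ consists of the points whose closed $\epsilon$-ball lies in $\mathbb Z$. Lie derivatives are denoted by $\mathcal L$. Positive constants $c,C$ may change from line to line. They depend on the fixed problem data, including the probability level, but not on $N$, the measurements, the plan or its duration.

## 2 Problem setup & preliminaries

We first describe the system class (Sec. 2.1) and then recall the required facts on GPs (Sec. 2.2).

### 2.1 Problem setup

Consider the system
$$\dot x=f_w(x,u,g,d):=f(x)+B(x)u+Gg(Px)+E(x)d,\tag{2}$$
with state $x\in\mathbb R^n$, input $u$, and a disturbance $d$ in a compact set $\mathbb D\ni0$. The maps $f,B,E$ are known and smooth, and $G\in\mathbb R^n\setminus\{0\}$. The unknown function $g:\mathbb R^q\to\mathbb R$ depends on the *features* $\xi=Px$, where $P$ has full row rank. The setting of [1] is $P=I_n$.

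The constraint is $(x,u)\in\mathbb Z$ for a compact set $\mathbb Z$. It should hold for all times with probability at least $1-p$. We fix a cube $\Omega\subset\mathbb R^q$ containing all feasible features.

**Assumption 1.** (i) The kernel $k$ on $\mathbb R^q$ is bounded, and $\xi\mapsto k(\cdot,\xi)$ is a Lipschitz map into its reproducing kernel Hilbert space $\mathcal H_k$. For a known $B_g>0$, we have $g\in\mathcal G:=\{g':\|g'\|_{\mathcal H_k}\le B_g\}$.

(ii) The measurements are $y_i=g(\xi_i)+\varepsilon_i$, where $\varepsilon_i$ is $R$-sub-Gaussian conditionally on the past and on $\xi_i$, with $R>0$.

By (i), the functions in $\mathcal G$ are uniformly Lipschitz and bounded by a constant $g_{\max}$. We call a data set *passive* if its locations $\xi_i$ are fixed in advance.

**Assumption 2.** There are continuous functions $V_\delta,\kappa$ and constants $\rho,\bar\delta>0$ and $L_V,L_\kappa\ge1$ with the following properties. For every $(z,v)\in\mathbb Z$ and $g\in\mathcal G$, on the set of $x,\zeta$ within distance $2\bar\delta$ of $z$:

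(i) $V_\delta(x,\zeta)\ge\|x-\zeta\|$, $V_\delta(\zeta,\zeta)=0$ and $\kappa(\zeta,\zeta,v)=v$;

(ii) $V_\delta$ and $\kappa(\cdot,\cdot,v)$ are Lipschitz in each state argument, with constants $L_V$ and $L_\kappa$;

(iii) the upper directional derivative of $V_\delta$ along $\dot x=f_w(x,\kappa(x,\zeta,v),g,0)$ and $\dot\zeta=f_w(\zeta,v,g,0)$ is at most $-\rho V_\delta(x,\zeta)$.

This is a local form of incremental stabilizability, cf. [9]. Suppose the contraction condition of [1, Asm. 2] holds near $\mathbb Z$ for all $g\in\mathcal G$, with smooth metric and gain. Then the scaled Riemannian distance and its associated feedback [10,11] satisfy Assumption 2 for small $\bar\delta$.

The last assumption involves a fixed minimum speed $\eta_0>0$.

**Assumption 3.** There is an integer $r\ge1$ such that:

(i) $\mathcal L_B\mathcal L_f^j\xi\equiv0$ and $\mathcal L_G\mathcal L_f^j\xi\equiv0$ for $0\le j\le r-2$;

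(ii) at some $(x^\circ,u^\circ)\in\operatorname{int}\mathbb Z$, the velocity $\dot\xi^\circ:=P(f(x^\circ)+B(x^\circ)u^\circ)$ satisfies $\|\dot\xi^\circ\|>\eta_0$, and some column of $\mathcal L_B\mathcal L_f^{r-1}\xi(x^\circ)$ is not a multiple of $\dot\xi^\circ$.

Condition (i) is void for $r=1$. Condition (ii) says that the input can steer the features sideways, so $q\ge2$. It is used only for lower bounds. In the quadrotor example of [1], the ground effect depends on the position, and $q=r=2$.

### 2.2 Model learning with Gaussian processes

Let $K_N$ be the Gram matrix, $\mathbf k(\xi)=[k(\xi_i,\xi)]_{i\le N}$, and $\sigma>0$ a regularization parameter. The posterior mean and covariance are
$$\begin{aligned}\mu_N(\xi)&=\mathbf k(\xi)^\top(K_N+\sigma^2I_N)^{-1}y,\\ k_N(\xi,\xi')&=k(\xi,\xi')-\mathbf k(\xi)^\top(K_N+\sigma^2I_N)^{-1}\mathbf k(\xi').\end{aligned}$$

For a bounded linear functional $\mathcal I$ on $\mathcal H_k$, let $\sigma_N^2[\mathcal I]$ be its posterior variance, and set $\mathbf a(\mathcal I)=(K_N+\sigma^2I_N)^{-1}\mathcal I\mathbf k$. Then $\mathcal I\mu_N=\mathbf a(\mathcal I)^\top y$. Expanding the square and applying the Woodbury identity give the standard formulas (cf. [12,13])
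$$\sigma_N^2[\mathcal I]=\Big\|\mathcal I-\sum_i\mathbf a_i(\mathcal I)k(\cdot,\xi_i)\Big\|_{\mathcal H_k}^2+\sigma^2\|\mathbf a(\mathcal I)\|^2,\tag{3}$$
$$\sigma_N[\mathcal I]=\sup\Big\{\mathcal I\phi:\ \|\phi\|_{\mathcal H_k}^2+\sigma^{-2}\sum_i\phi(\xi_i)^2\le1\Big\}.\tag{4}$$

For adaptively collected data, the confidence ellipsoid of Abbasi-Yadkori [14] gives the following. With probability at least $1-p$, for all $N$ and all $\mathcal I$,
$$|\mathcal I(g-\mu_N)|\le\beta_N\sigma_N[\mathcal I],\qquad \beta_N=B_g+\frac R\sigma\sqrt{\ln\det(I_N+\sigma^{-2}K_N)+2\ln\tfrac1p}.\tag{5}$$

For the Matérn kernel of smoothness $\nu$, the space $\mathcal H_k$ is the Sobolev space $H^s(\mathbb R^q)$ with $s=\nu+q/2$, and the norms are equivalent [12]. This kernel has the properties in Assumption 1(i) if $\nu>1$.

## 3 Robust prediction with path integrals

We show that the tube radius is governed by time integrals of the model error (Sec. 3.1). We then bound these integrals for all plans at once (Sec. 3.2).

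### 3.1 Tube construction

A *plan* is a triple $(z,v,\bar g)$, with measurable signals $v$ and $\bar g$, that satisfies
$$\dot z_t=f(z_t)+B(z_t)v_t+G\bar g_t,\qquad(z_t,v_t)\in\mathbb Z,\qquad|\bar g_t|\le2g_{\max}.\tag{6}$$
The usual choice is $\bar g_t=\mu_N(Pz_t)$. As in [1,10], we also allow the nominal model to be optimized.

The sampling times $t_i=iT_{\rm s}$ cut a plan into *segments* $S_i$, of which the last may be shorter. The integrated error of a model $g$ on a segment is
$$e(S_i,g):=\max_{t\in[t_i,t_{i+1}]}\Big|\int_{t_i}^{t}\big(g(Pz_{t'})-\bar g_{t'}\big)\,dt'\Big|.\tag{7}$$
The absolute value is outside the integral, so errors of opposite sign cancel.

Given numbers $w_i\ge0$ and an initial value $\delta_{0^-}\ge0$, define the tube scaling by
$$\delta_{t_i}=\delta_{t_i^-}+G_Mw_i,\qquad\dot\delta_t=-\rho\delta_t+L_Mw_i+E_M\quad\text{on }(t_i,t_{i+1}).\tag{8}$$
The constants are
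$$G_M=L_V\|G\|,\qquad L_M=G_M\big(\rho+L_f+L_\kappa\max\|B(x)\|\big),\qquad E_M=L_V\max\|E(x)d\|.$$
Here $L_f$ is a Lipschitz constant of $(x,u)\mapsto f_w(x,u,g,0)$, valid for all $g\in\mathcal G$. This constant and the maxima are taken over the $(1+2\bar\delta)$-neighborhood of $\mathbb Z$ and over $d\in\mathbb D$. Solving (8) gives
$$\sup_t\delta_t\le\delta_{0^-}+\frac{E_M}\rho+C_1\sup_iw_i,\qquad C_1:=\frac{L_M}\rho+\frac{G_M}{1-e^{-\rho T_{\rm s}}}.\tag{9}$$

**Theorem 1.** Let Assumption 1(i) hold, and consider a plan and a function $g\in\mathcal G$.

(a) Let Assumption 2 hold. Suppose $e(S_i,g)\le w_i$ for all $i$, $V_\delta(x(0),z_0)\le\delta_{0^-}$, and $\delta_t\le\bar\delta$ for all $t$. Then, for every disturbance, system (2) with $u=\kappa(x,z,v)$ satisfies
$$V_\delta(x(t),z_t)\le\delta_t,\qquad\|(x(t),u(t))-(z_t,v_t)\|\le L_\kappa\delta_t.$$

(b) Suppose an undisturbed solution $(x,u)$ of (2), with an arbitrary input, stays within distance $\epsilon\le1$ of $(z,v)$ on $S_i$. Then $e(S_i,g)\le C_2\epsilon$, where $C_2:=(2+L_fT_{\rm s})/\|G\|$.

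To combine the two parts, take a set $\mathcal C\subset\mathcal G$ of candidate models and put $w_i=\sup_{g\in\mathcal C}e(S_i,g)$, with $\delta_{0^-}=E_M=0$. Suppose some controller keeps the state and input within a small distance $\epsilon$ of the plan for every $g\in\mathcal C$. Then our tube has radius at most $L_\kappa C_1C_2\epsilon$. This factor does not depend on $\mathcal C$ or on the horizon, and the competing controller may even know $g$.

The scalar parametrization follows [1,9,10]. The proof of (a) uses a change of variables from averaging theory [15, Ch. 10].

### 3.2 GP bounds for all plans

Under Assumption 3(i), the feature path $Pz$ of every plan has derivatives up to order $r$ bounded almost everywhere by a common constant. Let $\Gamma$ be the set of all paths $\gamma\in W^{r,\infty}([0,\tau];\Omega)$, $0<\tau\le T_{\rm s}$, that obey these bounds. For $\gamma\in\Gamma$, write
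$$\mathcal I_\gamma\phi=\int_0^\tau\phi(\gamma_t)\,dt,\qquad\sigma_N^2[\gamma]:=\sigma_N^2[\mathcal I_\gamma]=\int_0^\tau\!\!\int_0^\tau k_N(\gamma_t,\gamma_{t'})\,dt\,dt'.$$

We equip $\Gamma$ with the metric
$$D(\gamma,\gamma')=|\tau-\tau'|+\max_{\theta\in[0,1]}\|\gamma_{\theta\tau}-\gamma'_{\theta\tau'}\|.$$
By the Kolmogorov–Tikhomirov theorem [16], there is a constant $A$ such that, for every $\epsilon>0$, the set $\Gamma$ contains an $\epsilon$-net with at most $\exp((A/\epsilon)^{1/r})$ elements. Finally, let $\Lambda(\gamma)$ be any number such that
$$\sigma_N[\mathcal I_\gamma-\mathcal I_{\gamma'}]\le\Lambda(\gamma)D(\gamma,\gamma')\quad\text{for all }\gamma'\in\Gamma.\tag{10}$$
Such a number exists by Assumption 1(i).

**Proposition 1.** Let Assumptions 1 and 3(i) hold, and let the data be passive. With probability at least $1-p$, all $\gamma\in\Gamma$ satisfy $|\mathcal I_\gamma(g-\mu_N)|\le b(\gamma)$, where
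$$b(\gamma):=\sigma_N[\gamma]\left(B_g+\frac{2R}\sigma\sqrt{10+2\ln\frac1p+20\Big(\frac{7A\Lambda(\gamma)}{\sigma_N[\gamma]}\Big)^{1/r}}\right),\tag{11}$$
and $b(\gamma):=0$ if $\sigma_N[\gamma]=0$.

The log-determinant in (5) measures the complexity of the function class. In (11), it is replaced by the complexity of the paths that the system can follow.

For a segment $S$ with time origin $0$, let $\gamma^\tau$ be its feature path on $[0,\tau]$. On the event of Proposition 1,
$$e(S,g)\le W(S):=\sup_\tau\Big\{\Big|\int_0^\tau\big(\mu_N(Pz_t)-\bar g_t\big)dt\Big|+b(\gamma^\tau)\Big\}.\tag{12}$$
Hence $w_i=W(S_i)$ is valid in Theorem 1 for all plans, including those chosen using the data.

## 4 The minimax tube radius

From now on, rates refer to the Matérn kernel with $\nu>1$. We first bound our tube (Sec. 4.1) and then compare it with all other methods (Sec. 4.2).

### 4.1 Size of the proposed tube

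Fix $c_0>0$. We call $N$ locations *space-filling* if every half-open cube $Q\subset\Omega$ of side at least $N^{-1/(q+1)}$ contains at least $c_0N\operatorname{vol}(Q)$ of them. For small $c_0$ and large $N$, regular grids are space-filling, and so are uniform random samples with high probability.

The *speed* of a path is
$$\eta(\gamma):=\inf_{t\ne t'}\frac{\|\gamma_t-\gamma_{t'}\|}{|t-t'|}.$$

**Proposition 2.** Let Assumptions 1 and 3(i) hold for the Matérn kernel with $\nu>1$, and let the locations be space-filling. Set
$$h=N^{-1/(2\nu+q+1/r)},\qquad\sigma^2=h^{-1/r},\qquad\chi(\gamma)=\min\{1,h/\eta(\gamma)\}^{1/2}.\tag{13}$$
For large $N$, condition (10) holds with $\Lambda(\gamma)=Ch^{\nu-1}\chi(\gamma)$. With this choice, $b(\gamma)\le Ch^\nu\chi(\gamma)$ for all $\gamma\in\Gamma$.

For paths of speed at least $\eta_0$, this reads $b(\gamma)\le CN^{-\alpha}$. Constant paths give $\sup_\Omega|g-\mu_N|\le Ch^\nu$ on the event of Proposition 1. On that event, $\bar g_t=\mu_N(Pz_t)$ therefore respects the bound in (6) for large $N$.

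### 4.2 Main result & discussion

A *trajectory of $g$* is an undisturbed solution $(x,u)$ of (2) on a finite time interval. A trajectory or plan is *admissible* if it lies in $\mathbb Z$ and its feature path has speed at least $\eta_0$ on every segment.

A *prediction method* maps the data to a set $\mathcal T$ of signals $(z,v)$, which are the centers of its tubes. For a radius $\delta$, we call $\mathcal T$

- *sound* for $g$ if every element of $\mathcal T$ is within $\delta$ of a trajectory of $g$;
- *complete* for $g$ if every admissible trajectory of $g$ is within $\delta$ of an element of $\mathcal T$.

If both hold, $\mathcal T$ is *$\delta$-accurate* for $g$. We assume that these events are measurable.

Soundness is necessary for a state and input tube to be valid under any feedback. Completeness excludes methods that achieve small tubes by giving up maneuvers. The definition does not restrict how $\mathcal T$ is computed, so it also covers sampling-based and multi-step predictors.

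**Theorem 2.** Let Assumptions 1–3 hold for the Matérn kernel with $\nu>1$, let $p\in(0,1)$, and let $\alpha,\alpha_0$ be given by (1). The following statements hold for all large $N$.

(a) *Attainability.* Let the data be passive and space-filling. Use $w_i=W(S_i)$, with $\sigma$ and $\Lambda$ from Proposition 2. With probability at least $1-p$, inequality (12) holds for all segments, and
$$\sup_t\delta_t\le\delta_{0^-}+E_M/\rho+CN^{-\alpha}\tag{14}$$
for every admissible plan with $\bar g_t=\mu_N(Pz_t)$ or $\bar g_t=g(Pz_t)$. On the same event, for a suitable constant $C_0$, the plans with $\sup_iW(S_i)\le C_0N^{-\alpha}$ form a $CN^{-\alpha}$-accurate set.

In (b) and (c), the data are passive with arbitrary locations, and the noise is i.i.d. $\mathcal N(0,R^2)$.

(b) *Optimality.* For every prediction method, there is a $g\in\mathcal G$ for which the method is $cN^{-\alpha}$-accurate with probability less than $1-p$.

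(c) *Pointwise bands.* Let $p<1/3$. Consider any data-dependent band $|g-\mu|\le w$ that holds on the feasible features with probability at least $1-p$ for every $g\in\mathcal G$. If $g=0$, then with probability greater than $p$ the band contains a smooth function $g^+$ with
$$\|g^+\|_{C^1}\le CN^{-(\nu-1)/(2\nu+q)}$$
such that no set $\mathcal T$ is both complete for $g$ and sound for $g^+$ at radius $cN^{-\alpha_0}$.

Parts (a) and (b) determine the minimax radius up to a constant factor for each individual system. Parts (b) and (c) do not use Assumption 2.

The exponent has a simple interpretation. At resolution $h$, the pointwise bias is $h^\nu$. A moving path crosses about $1/h$ cells, which must share one norm budget, so its bias is only $h^{\nu+1/2}$. The noise is averaged over the $Nh^{q-1}$ measurements near the path. However, the optimizer can choose among about $\exp(h^{-1/r})$ distinguishable paths. Balancing
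$$h^{\nu+1/2}\quad\text{against}\quad\sqrt{\frac{h^{-1/r}}{Nh^{q-1}}}$$
gives (13). A higher relative degree leaves the optimizer less freedom to exploit the noise, and hence permits a smaller tube.

Part (c) applies to every tube whose validity rests only on a pointwise band and a fixed positive bound on the gradient of $g$, as in [1,3]. Such a tube must also cover $g^+$. Neither a sharper scaling $\beta_N$ nor exact propagation of the band removes the loss.

In terms of sample size, a radius $\epsilon$ requires of order
$$\epsilon^{-2-\frac{q-1+1/r}{\nu+1/2}}$$
measurements, whereas pointwise tubes require at least of order $\epsilon^{-2-q/\nu}$. For $q=r=2$ and $\nu=3/2$, these are $\epsilon^{-11/4}$ and $\epsilon^{-10/3}$. The comparison is asymptotic, and a pointwise tube may be smaller when data are scarce.

## 5 Robust adaptive GP-MPC

Proposition 1 does not cover locations that depend on earlier noise. We first give a bound for such data (Sec. 5.1). We then state the control problem (Sec. 5.2) and its guarantees (Sec. 5.3).

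### 5.1 Online measurements and model updates

One valid option is (12) with $b(\gamma)=\beta_N\sigma_N[\gamma]$ from (5). To avoid the log-determinant, we can instead test the residuals at all scales, in the spirit of Davies and Kovac [17].

For a dyadic subcube $Q$ of $\Omega$ of level $l\ge0$, let $n_Q$ be the number of the first $N'$ locations that lie in $Q$. Let $\mathcal C_N$ be the set of all $g'\in\mathcal G$ such that
$$\Big|\sum_{i\le N',\,\xi_i\in Q}\big(y_i-g'(\xi_i)\big)\Big|\le R\sqrt{2n_Q\ln\big(8\cdot2^{l(q+1)}n_Q^2/p\big)}\tag{15}$$
for all $N'\le N$ and all $Q$ with $l\le\log_2N'$ and $n_Q\ge1$. These sets are nested. Maximizing $\mathcal I_\gamma$ over $\mathcal C_N$ is a finite-dimensional convex program, by the representer theorem. The associated segment bound is
$$W(S):=\sup_{g'\in\mathcal C_N}e(S,g').\tag{16}$$

**Proposition 3.** Let Assumption 1 hold, with arbitrary adaptive locations. With probability at least $1-p$, we have $g\in\mathcal C_N$ for all $N$.

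Suppose in addition that the kernel is Matérn with $\nu>1$, that $N$ is large, and that the first $N$ locations are space-filling. Then all $g',g''\in\mathcal C_N$ and all continuous paths $\gamma$ in $\Omega$ of duration at most $T_{\rm s}$ and speed at least $\eta_0$ satisfy
$$\mathcal I_\gamma|g'-g''|\le C\Big(\frac{\ln N}N\Big)^{\frac{\nu+1/2}{2\nu+q+1}}.\tag{17}$$

Thus (14) holds with the rate (17) for every admissible plan whose nominal model lies in $\mathcal C_N$. The exponent in (17) always exceeds $\alpha_0$. For $r=1$, it cannot be improved in general, because passive data are a special case.

### 5.2 Optimal control problem

Following [1], we maintain a collection of models. Model $0$ is the bound (12) for passive offline data. The online models are either all of the form (16), or all based on (5) with a fixed $\sigma$. The offline model and the family of online models each use the failure probability $p/2$. We write $W_j$ for the segment bound of model $j$, and $\mathbb I_t$ for the models selected at time $t$.

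Let $\ell\ge0$ be a continuous stage cost, $T_{\rm f}=N_{\rm f}T_{\rm s}$ the horizon, and $T_{\rm p}\le T_{\rm f}$ a positive multiple of $T_{\rm s}$. At a sampling time $t$, we solve
$$\begin{aligned}\min_{z,v,\bar g,\delta,w}\quad&\int_0^{T_{\rm f}}\ell(z_\tau,v_\tau,\bar g_\tau)\,d\tau\\ \text{s.t.}\quad&(6),\ (8),\quad V_\delta(x(t),z_0)\le\delta_{0^-},\quad\|x(t)-z_0\|\le\bar\delta,\\&w_i\ge\min_{j\in\mathbb I_t}W_j(S_i),\quad i=0,\dots,N_{\rm f}-1,\\&\delta_\tau\le\bar\delta,\quad(z_\tau,v_\tau)\in\mathbb Z_{L_\kappa\delta_\tau},\quad\tau\in[0,T_{\rm f}),\\&z_{T_{\rm f}}=z_{T_{\rm f}-T_{\rm p}},\quad\delta_{T_{\rm f}^-}\le\delta_{(T_{\rm f}-T_{\rm p})^-},\\&\ell(z_\tau,v_\tau,\bar g_\tau)=0,\quad\tau\in[T_{\rm f}-T_{\rm p},T_{\rm f}).\end{aligned}\tag{18}$$
The terminal condition requires the plan to end on a periodic orbit of zero cost. A steady state, as used in [1], is a special case. We assume that a minimizer exists whenever (18) is feasible.

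**Algorithm 1** (online computations). Set $\mathbb I_0=\{0\}$. At each sampling time $t$:

1. Solve (18).
2. Apply $u=\kappa(x,z^\star,v^\star)$ on $[t,t+T_{\rm s})$.
3. Collect measurements and form a new online model.
4. Let $\mathbb I_{t+T_{\rm s}}$ consist of model $0$, the new model, and one minimizer of $j\mapsto W_j(S_i^\star)$ over $\mathbb I_t$ for each $i$.

### 5.3 Theoretical properties & discussion

**Theorem 3.** Let Assumptions 1, 2 and 3(i) hold, and suppose (18) is feasible at $t=0$. With probability at least $1-p$, Algorithm 1 has the following properties.

1. *Recursive feasibility:* Problem (18) is feasible at all sampling times and uses at most $N_{\rm f}+2$ models.
2. *Constraint satisfaction:* $(x(t),u(t))\in\mathbb Z$ for all $t\ge0$.
3. *Convergence:* The nominal costs of the applied segments are summable, and hence tend to zero.
4. *Margin:* Suppose the offline model is as in Theorem 2(a), and $\hat\delta:=E_M/\rho+C_1C_0N^{-\alpha}\le\bar\delta$. Consider any admissible trajectory of $g$ on $[0,T_{\rm f}]$ that starts at $x(t)$, lies in $\mathbb Z_{L_\kappa\hat\delta}$, and meets the terminal conditions on $z$ and $\ell$. Then the optimal value of (18) is at most the cost of this trajectory.

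Property 4 compares the scheme with a planner that knows $g$. By Theorem 2, the allowance $N^{-\alpha}$ for not knowing $g$ is the smallest order of tube radius that passive data can certify. Note that only the number of models is bounded; each model still grows with its data set.

## 6 Example: a limit for all causal controllers

Theorem 2(b) asks for tubes around all admissible trajectories. One might hope that finding a single good trajectory is easier, especially with feedback. The following example shows that it need not be.

Let $\xi=(\xi^1,\xi^\perp)\in\mathbb R\times\mathbb R^{q-1}$, and consider
$$\dot\xi^1=1,\qquad(\xi^\perp)^{(r)}=u,\quad\|u\|\le1,\qquad\dot x_{\rm c}=g(\xi),\tag{19}$$
with zero initial state. The goal is to maximize $x_{\rm c}(1)$, for instance the energy that a vehicle harvests from an unknown field. Let $x_{\rm c}^\star(g)$ be the optimal value when $g$ is known.

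A controller may use $N$ passive measurements, internal randomness and the exact state history. In particular, it observes $g$ without noise along its own path. We only require causality and a unique closed-loop solution.

**Theorem 4.** Let $q\ge2$ and $r\ge1$, let the kernel be Matérn with $\nu>1$, and let the noise be i.i.d. $\mathcal N(0,R^2)$. For large $N$,
$$cN^{-\alpha}\le\inf\ \sup_{g\in\mathcal G}\mathbb E\big[x_{\rm c}^\star(g)-x_{\rm c}(1)\big]\le CN^{-\alpha},$$
where the infimum is over all passive locations and all such controllers. The upper bound is attained by open-loop planning with the GP mean from Proposition 2.

## 7 Conclusion

For Matérn models with $\nu>1$, passive data and moving features, we have determined the smallest achievable tube radius up to a constant. Its exponent depends on the relative degree of the features, and pointwise confidence bands cannot attain it. A scalar tube driven by integrated model errors does attain it and is compatible with online model updates.

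Three issues remain open. The lower bounds do not cover actively chosen locations. For $r\ge2$, our rate for closed-loop data is slower than the rate for passive data. Finally, we have not studied the numerical solution of (18).

## Appendix A: Details of the proofs

Sections A.1–A.3 establish the tube and the upper bounds. Sections A.4–A.6 prove the lower bounds in Theorem 2. Sections A.7 and A.8 prove Theorems 3 and 4.

### A.1 Proof of Theorem 1

**Part (a).** The hypothesis on $V_\delta(x(0),z_0)$ is understood within the domain of Assumption 2. We argue by induction over the segments. Suppose $V_\delta(x(t_i),z_{t_i})\le\delta_{t_i^-}$. On $S_i$, define
$$\zeta_t:=z_t+G\int_{t_i}^t\big(g(Pz_{t'})-\bar g_{t'}\big)dt'.$$
Then $\|\zeta_t-z_t\|\le\|G\|w_i\le\delta_{t_i}\le\bar\delta$, and $\dot\zeta_t=f_w(z_t,v_t,g,0)$. As long as $\|x(t)-z_t\|<2\bar\delta$, we have
$$\begin{aligned}\|\dot\zeta-f_w(\zeta,v,g,0)\|&\le L_f\|G\|w_i,\\\|\dot x-f_w(x,\kappa(x,\zeta,v),g,0)\|&\le\|B(x)\|L_\kappa\|G\|w_i+\|E(x)d\|.\end{aligned}$$
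By Assumption 2, the Lipschitz function $\tilde V_t:=V_\delta(x(t),\zeta_t)$ therefore satisfies, almost everywhere,
$$\dot{\tilde V}_t\le-\rho\tilde V_t+(L_M-\rho G_M)w_i+E_M.$$

The function $\delta_t-G_Mw_i$ satisfies this relation with equality and starts at $\delta_{t_i^-}\ge\tilde V_{t_i}$. Hence $\tilde V_t\le\delta_t-G_Mw_i$, and
$$\|x(t)-z_t\|\le V_\delta(x(t),z_t)\le\tilde V_t+L_V\|G\|w_i\le\delta_t\le\bar\delta.$$
So the distance $2\bar\delta$ is never reached, and the bound holds on the whole segment. Letting $t\uparrow t_{i+1}$ completes the induction. Finally, $\|u-v\|\le L_\kappa\|x-z\|$.

**Part (b).** Subtracting (6) from (2) and integrating gives
$$G\int_{t_i}^t\big(g(Pz)-\bar g\big)\,dt'=\big[x-z\big]_{t_i}^t-\int_{t_i}^t\big(f_w(x,u,g,0)-f_w(z,v,g,0)\big)dt'.$$
The right-hand side has norm at most $(2+L_fT_{\rm s})\epsilon$. ∎

The proof of (b) uses $g$ only through its Lipschitz constant.

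### A.2 Proof of Proposition 1

We combine the bias–noise decomposition of [13] with chaining [18]. Put $X(\gamma)=\mathbf a(\mathcal I_\gamma)^\top\varepsilon$. By (3),
$$|\mathcal I_\gamma(g-\mu_N)|\le B_g\sigma_N[\gamma]+|X(\gamma)|.$$
The weights $\mathbf a(\mathcal I)$ are deterministic and linear in $\mathcal I$. Hence, again by (3), the variable $\mathbf a(\mathcal I)^\top\varepsilon$ is $(R\sigma_N[\mathcal I]/\sigma)$-sub-Gaussian.

For $j\ge0$, let $\epsilon_j=A2^{-jr}$, and let $\mathcal N_j\subset\Gamma$ be an $\epsilon_j$-net with at most $e^{2^j}$ elements. Put $\vartheta_j^2=10\cdot2^j+2\ln(1/p)$. For $\gamma\in\mathcal N_j$ and $\gamma'\in\mathcal N_{j+1}$, consider the inequalities
$$|X(\gamma)|\le\frac R\sigma\vartheta_j\sigma_N[\gamma],\qquad|X(\gamma)-X(\gamma')|\le\frac R\sigma\vartheta_j\sigma_N[\mathcal I_\gamma-\mathcal I_{\gamma'}].$$
There are at most $2e^{3\cdot2^j}$ of them at level $j$, and each fails with probability at most $2pe^{-5\cdot2^j}$. All of them therefore hold outside an event of probability at most $4p\sum_{j\ge0}e^{-2^{j+1}}<p$.

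Fix $\gamma\in\Gamma$, and let $\gamma^{[i]}$ be a nearest point of $\mathcal N_i$. By (3) and (10), $X(\gamma^{[i]})\to X(\gamma)$. We telescope from level $j$ and use the triangle inequality for the seminorm $\sigma_N[\cdot]$. With $\Lambda=\Lambda(\gamma)$,
$$\frac\sigma R|X(\gamma)|\le\vartheta_j\big(\sigma_N[\gamma]+\Lambda\epsilon_j\big)+\Lambda\sum_{i\ge j}\vartheta_i(\epsilon_i+\epsilon_{i+1})\le\vartheta_j\big(\sigma_N[\gamma]+7\Lambda\epsilon_j\big).$$
The last step uses $\vartheta_{i+1}\le\sqrt2\,\vartheta_i$ and $\epsilon_{i+1}\le\epsilon_i/2$.

If $\sigma_N[\gamma]=0$, then $X(\gamma)=0$ by (3). Otherwise, take the smallest $j\ge0$ with $7\Lambda\epsilon_j\le\sigma_N[\gamma]$. It satisfies $2^j\le1+2(7A\Lambda/\sigma_N[\gamma])^{1/r}$, which gives (11). ∎

### A.3 Proofs of Propositions 2 and 3 and of Theorem 2(a)

Let $|\phi|_{s,Q}$ be the Sobolev–Slobodeckij seminorm of order $s=\nu+q/2$ on a cube $Q$. For disjoint cubes,
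$$\sum_Q|\phi|_{s,Q}^2\le C\|\phi\|_{\mathcal H_k}^2.\tag{20}$$
We need the following sampling inequality, cf. [19].

**Lemma 1.** Let $\nu>1$. There is a power of two $m_0$ with the following property. If a cube $Q$ of side $h$ is split into $m_0^q$ congruent subcubes $Q'$, then every $\phi\in H^s$ satisfies
$$\Phi_Q:=\sup_Q|\phi|+h\sup_Q\|\nabla\phi\|\le C\Big(h^\nu|\phi|_{s,Q}+\max_{Q'}\inf_{Q'}|\phi|\Big).$$

*Proof.* By scaling, assume $h=1$. Since $s>1+q/2$, the Sobolev embedding gives $\Phi_Q\le C'(|\phi|_{s,Q}+\sup_Q|\phi|)$. Moreover,
$$\sup_Q|\phi|\le\max_{Q'}\inf_{Q'}|\phi|+\sqrt q\,\Phi_Q/m_0.$$
For $m_0\ge2C'\sqrt q$, the last term is absorbed into the left-hand side. ∎

**Proof of Proposition 2.** Partition $\Omega$ into cubes of side $h$; rounding $h$ only changes constants. Let $\phi$ satisfy the constraint in (4). For large $N$, we have $h/m_0\ge N^{-1/(q+1)}$, so each subcube contains at least $cNh^q$ locations. Lemma 1, (20) and $\sigma^2=Nh^{2\nu+q}$ give
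$$\sum_Q\Phi_Q^2\le C\Big(h^{2\nu}\|\phi\|_{\mathcal H_k}^2+\frac1{Nh^q}\sum_i\phi(\xi_i)^2\Big)\le Ch^{2\nu}.\tag{21}$$

Fix $\gamma\in\Gamma$ and write $\chi=\chi(\gamma)$. Let $\tilde\gamma:[0,\tau]\to\Omega$ be any continuous path within distance $\epsilon$ of $\gamma$. The time $t_Q$ that it spends in $Q$ satisfies
$$t_Q\le\min\Big\{T_{\rm s},\frac{\sqrt q\,h+2\epsilon}{\eta(\gamma)}\Big\}\le C(1+\epsilon/h)\chi^2.$$
Since $\sum_Qt_Q\le T_{\rm s}$, the Cauchy–Schwarz inequality and (21) yield
$$\mathcal I_{\tilde\gamma}\big(|\phi|+h\|\nabla\phi\|\big)\le\sum_Qt_Q\Phi_Q\le Ch^\nu\chi\sqrt{1+\epsilon/h}.\tag{22}$$
Taking $\epsilon=0$ and using (4), we obtain $\sigma_N[\gamma]\le Ch^\nu\chi$.

Now let $\gamma'\in\Gamma$ with $D(\gamma,\gamma')=\epsilon$, and put $\tilde\gamma_t=\gamma'_{t\tau'/\tau}$. Speeds in $\Gamma$ are bounded, so $\chi\ge ch$. By (21),
$$|\mathcal I_{\gamma'}\phi-\mathcal I_{\tilde\gamma}\phi|\le\epsilon\sup_\Omega|\phi|\le Ch^{\nu-1}\chi\epsilon.$$
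We claim that $|\mathcal I_{\tilde\gamma}\phi-\mathcal I_\gamma\phi|$ obeys the same bound. For $\epsilon>h$, apply (22) to each of the two terms. For $\epsilon\le h$, apply (22) to the paths $\gamma+\theta(\tilde\gamma-\gamma)$ in
$$|\mathcal I_{\tilde\gamma}\phi-\mathcal I_\gamma\phi|\le\epsilon\int_0^1\mathcal I_{\gamma+\theta(\tilde\gamma-\gamma)}\|\nabla\phi\|\,d\theta.$$
This proves (10) with $\Lambda=Ch^{\nu-1}\chi$.

Finally, $\sigma=h^{-1/(2r)}\ge1$, so (11) gives
$$b(\gamma)\le C\Big(1+\sqrt{\ln\tfrac1p}\Big)\sigma_N[\gamma]+\frac C\sigma\Lambda^{\frac1{2r}}\sigma_N[\gamma]^{1-\frac1{2r}}\le C\Big(1+\sqrt{\ln\tfrac1p}\Big)h^\nu\chi.\tag{23}$$
In (23), the constant $C$ does not depend on $p$. ∎

**Proof of Theorem 2(a).** We work on the event of Proposition 1. Restricting a path does not decrease its speed. For either choice of $\bar g$, every segment of an admissible plan thus satisfies
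$$W(S)\le2\sup_\tau b(\gamma^\tau)\le C_0N^{-\alpha}.$$
Now (14) follows from (9).

Every admissible trajectory of $g$ is a plan with $\bar g=g(Pz)$. It therefore belongs to the stated set, which is thus complete. Soundness follows from Theorem 1(a) with $x(0)=z_0$ and no disturbance, since $C_1C_0N^{-\alpha}\le\bar\delta$ for large $N$. ∎

**Proof of Proposition 3.** Fix $Q$, and let $Z$ be the running sum of the noise at locations in $Q$. For every $\lambda\in\mathbb R$, the process $\exp(\lambda Z-\lambda^2R^2n_Q/2)$ is a supermartingale. Stop it when $n_Q$ reaches a given value $n'$, and optimize over $\lambda$. This shows that $g$ violates (15) at $n_Q=n'$ with probability at most $p/(4\cdot2^{l(q+1)}n'^2)$. Summing over $n'$, the $2^{lq}$ cubes of level $l$, and all levels gives $p\pi^2/12<p$.

For (17), choose a dyadic side length $h$ of order $(\ln N/N)^{1/(2\nu+q+1)}$, and let $\phi=g'-g''$. By (15), the mean of $\phi$ over the locations in each subcube $Q'$ has modulus at most
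$$C\sqrt{\ln N/(Nh^q)}\le Ch^{\nu+1/2}.$$
By the intermediate value theorem, $\inf_{Q'}|\phi|$ obeys the same bound. The path spends time $t_Q\le Ch$ in each cube. Lemma 1, (20) and the Cauchy–Schwarz inequality give
$$\mathcal I_\gamma|\phi|\le Ch^\nu\sum_Qt_Q|\phi|_{s,Q}+Ch^{\nu+1/2}\le Ch^{\nu+1/2}.\qquad∎$$

### A.4 A family of admissible trajectories

Choose orthonormal feature coordinates $\xi=(\xi^1,\xi^\perp)$ with origin $Px^\circ$ and first axis along $\dot\xi^\circ$. By Assumption 3(ii), we can choose the second axis so that the second row of $\mathcal L_B\mathcal L_f^{r-1}\xi(x^\circ)$ is nonzero. Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$.

**Lemma 2.** Let Assumption 3 hold. There are $\theta_0,\epsilon_0>0$ with the following property. For every $m\ge1$, $\omega\in\{0,1\}^m$ and $\lambda\in\mathbb R^{q-1}$ with $\|\lambda\|\le\theta_0$, there is a trajectory of $g=0$ such that:

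(i) it has duration at most $T_{\rm s}$, lies in $\mathbb Z_c$, and satisfies $\eta_0+c\le\dot\xi^1\le C$;

(ii) its feature curve $\mathcal K_{\omega,\lambda}$ is the graph of a $1$-Lipschitz map $\xi^\perp_{\omega,\lambda}:[0,\theta_0]\to\mathbb R^{q-1}$;

(iii) $\|\xi^\perp_{\omega,\lambda}(\theta)-\xi^\perp_{\omega,\lambda'}(\theta)\|\ge\|\lambda-\lambda'\|/2$ for all $\theta$;

(iv) with $l=\theta_0/m$, if $\omega_j\ne\omega'_j$, then $\|\xi^\perp_{\omega,\lambda}-\xi^\perp_{\omega',\lambda}\|\ge\epsilon_0l^r$ on the middle half of $[(j-1)l,jl]$.

The constants do not depend on $m,\omega,\lambda$.

*Proof.* Near $(x^\circ,u^\circ)$, we have $\dot\xi^1>0$. We may thus use $\theta=\xi^1$ as the independent variable and write $\xi^2=Y(\theta)$. By Assumption 3(i), the quantities $Y,\dots,Y^{(r-1)}$ are smooth functions of $x$, and $Y^{(r)}=F(x,u)$ for a smooth function $F$.

At $(x^\circ,u^\circ)$, we have $Y'=0$. By the chain rule, $\partial F/\partial u$ at this point is the second row of $\mathcal L_B\mathcal L_f^{r-1}\xi(x^\circ)$ divided by $\|\dot\xi^\circ\|^r$. It is therefore nonzero. The implicit function theorem gives a smooth map $U$, defined near $(x^\circ,0)$, with
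$$U(x^\circ,0)=u^\circ,\qquad F(x,U(x,J))=F(x^\circ,u^\circ)+J.$$

Define
$$\Delta_\omega(\theta)=\epsilon_0l^r\sum_{j=1}^m\omega_j\,\psi(\theta/l-j+1).$$
Start at $x^\circ+P^\dagger(0,\lambda)$ and apply $u=U(x,\Delta_\omega^{(r)}(\theta))$ for $\theta\in[0,\theta_0]$. We have $|\Delta_\omega^{(r)}|\le\epsilon_0\|\psi^{(r)}\|_\infty$, uniformly in $m$ and $\omega$. Hence $dx/d\theta$ is uniformly bounded and uniformly Lipschitz in $x$. For small $\theta_0$ and $\epsilon_0$, the solution stays as close to $(x^\circ,u^\circ)$ as we wish. This gives (i) and (ii).

By Grönwall's inequality,
$$\|\xi^\perp_{\omega,\lambda}(\theta)-\xi^\perp_{\omega,\lambda'}(\theta)-(\lambda-\lambda')\|\le C\theta_0\|\lambda-\lambda'\|,$$
which gives (iii) for small $\theta_0$.

Finally, $(Y-\Delta_\omega)^{(r)}=F(x^\circ,u^\circ)$. The lower derivatives of $Y-\Delta_\omega$ at $\theta=0$ depend only on $\lambda$. Thus $Y-\Delta_\omega$ does not depend on $\omega$, which gives (iv). ∎

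### A.5 Proof of Theorem 2(b)

We hide a thin ridge along one of the curves of Lemma 2. Related planted-path problems on graphs are studied in [20]. We use two standard facts, see [21, Ch. 2].

- *Varshamov–Gilbert:* For $m\ge8$, there is a set $\mathcal W\subset\{0,1\}^m$ of at least $2^{m/8}$ words with pairwise Hamming distance at least $m/8$.
- *Fano:* For probability measures $\mathbb P_\omega,\mathbb P_0$ and disjoint events $\mathcal A_\omega$, $\omega\in\mathcal W$,
$$\operatorname{avg}_\omega\mathbb P_\omega(\mathcal A_\omega)\le\frac{\operatorname{avg}_\omega\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)+\ln2}{\ln\#\mathcal W}.$$

Set
$$m=\big\lceil N^{1/(r(2\nu+q)+1)}\big\rceil,\qquad h=\epsilon_0l^r/10,\qquad a=c_1h^{\nu+1/2},\tag{24}$$
where $c_1>0$ is chosen below. Then $Nh^{2\nu+q}\le Cm$, and $a$ is of order $c_1N^{-\alpha}$.

**Step 1: Choosing a corridor with few data.** Suppose a point is within $3h$ of both $\mathcal K_{\omega,\lambda}$ and $\mathcal K_{\omega,\lambda'}$. By Lemma 2(ii) and (iii), $\|\lambda-\lambda'\|\le24h$. So, for each location and each $\omega$, the offsets $\lambda$ for which the curve passes within $3h$ of the location have measure at most $Ch^{q-1}$.

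Averaging over $\lambda$, we find an offset with
$$\operatorname{avg}_{\omega\in\mathcal W}\#\{i:\operatorname{dist}(\xi_i,\mathcal K_{\omega,\lambda})\le3h\}\le CNh^{q-1}.\tag{25}$$
We fix this $\lambda$ and drop it from the notation.

**Step 2: The ridges.** Convolve the indicator of the $2h$-neighborhood of $\mathcal K_\omega$ with a standard mollifier of radius $h$, and multiply by $a$. Call the result $g_\omega$. Then $0\le g_\omega\le a$, with $g_\omega=a$ within distance $h$ of $\mathcal K_\omega$ and $g_\omega=0$ beyond distance $3h$.

The derivatives of $g_\omega$ of order $j$ are bounded by $Cah^{-j}$, and its support has volume at most $Ch^{q-1}$. Interpolating between integer orders gives
$$\|g_\omega\|_{\mathcal H_k}\le Cah^{(q-1)/2-s}=Cc_1.\tag{26}$$
Thus $g_\omega\in\mathcal G$ for small $c_1$.

**Step 3: Separation.** Take the initial state and the input of the trajectory with index $\omega$ from Lemma 2, viewing the input as a function of time. Apply them to the system with $g=g_\omega$, and call the result $(x^\omega,u^\omega)$. By Grönwall's inequality, the state and its derivative change by at most $Ca=o(h)$. For large $N$, this trajectory is therefore admissible, and its features move by at most $h$. In particular, $g_\omega=a\ge g_{\omega'}$ along it.

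Let $\omega'\in\mathcal W\setminus\{\omega\}$. By Lemma 2(ii) and (iv), the curve $\mathcal K_\omega$ is at distance at least $5h$ from $\mathcal K_{\omega'}$ for a set of $\theta$ of measure at least $\theta_0/16$. At the corresponding times, $g_{\omega'}(Px^\omega)=0$. Since $\dot\xi^1\le C$,
$$\int(g_\omega-g_{\omega'})(Px^\omega(t))\,dt\ge ca.$$

View $(x^\omega,u^\omega)$ as a plan with $\bar g=g_\omega(Px^\omega)$. By Theorem 1(b), no trajectory of $g_{\omega'}$ is within $2\delta$ of it, where $\delta:=ca/(4C_2)$. Hence no set $\mathcal T$ is both complete for $g_\omega$ and sound for $g_{\omega'}$ at radius $\delta$. The events $\mathcal A_\omega=\{\mathcal T\text{ is }\delta\text{-accurate for }g_\omega\}$ are therefore disjoint.

**Step 4: Information.** Let $\mathbb P_\omega$ and $\mathbb P_0$ be the laws of the data under $g_\omega$ and under the zero function. By (25),
$$\operatorname{avg}_\omega\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)=\operatorname{avg}_\omega\sum_i\frac{g_\omega(\xi_i)^2}{2R^2}\le Ca^2Nh^{q-1}\le Cc_1^2m.$$
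Fano's inequality gives $\operatorname{avg}_\omega\mathbb P_\omega(\mathcal A_\omega)\le Cc_1^2+8/m$. This is less than $1-p$ for small $c_1$ and large $N$. Since $\delta\ge cN^{-\alpha}$, the claim follows. ∎

### A.6 Proof of Theorem 2(c)

We apply the two-point argument for confidence intervals [22] along a curve. Let $h=N^{-1/(2\nu+q)}$, and use the curves of Lemma 2 with $\omega=0$. Write $\xi(\theta)$ for the point of the curve with first coordinate $\theta$, and $n(\theta)$ for the number of locations within $2h$ of it.

By Lemma 2(iii), each location is counted for a set of pairs $(\lambda,\theta)$ of measure at most $Ch^q$. So some offset $\lambda$ satisfies $\int n(\theta)\,d\theta\le CNh^q$. Fix this offset, and let $(x,u)$ be the corresponding trajectory. By Markov's inequality, $n(\theta)\le CNh^q$ on a set $\Theta$ of measure at least $\theta_0/2$.

Let $\Psi$ be smooth, with values in $[0,1]$, equal to $1$ on the unit ball and supported in the open ball of radius $2$. For $\theta\in\Theta$, set
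$$g_\theta=c_1h^\nu\,\Psi\big((\cdot-\xi(\theta))/h\big).$$
Then $\|g_\theta\|_{\mathcal H_k}\le Cc_1$, and the divergence between the data laws under $g_\theta$ and $0$ is at most $Cc_1^2$.

Put $\epsilon=(1-3p)/3$. For small $c_1$, we have $g_\theta\in\mathcal G$, and Pinsker's inequality bounds the total variation distance by $\epsilon$. Under $g=0$, the band thus contains both $0$ and $g_\theta$ with probability at least $1-2p-\epsilon$. Let $X\in[0,1]$ be the fraction of $\theta\in\Theta$ for which this happens. Then
$$\mathbb P_0[X\ge\epsilon]\ge\mathbb E_0X-\epsilon\ge1-2p-2\epsilon>p.$$

On this event, choose a maximal $4h$-separated set of such $\theta$. It has at least $c/h$ elements. Let $g^+$ be the sum of the corresponding $g_\theta$. Their supports are disjoint, so $g^+$ lies in the band and $\|g^+\|_{C^1}\le Ch^{\nu-1}$. Each bump contributes at least $ch^{\nu+1}$ to the integral along the trajectory. Hence
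$$\int g^+(Px(t))\,dt\ge ch^\nu=cN^{-\alpha_0}.$$

The proof of Theorem 1(b) applies to $g^+$. It shows that every trajectory of $g^+$ is at distance at least $cN^{-\alpha_0}$ from the admissible trajectory $(x,u)$ of $g=0$. The triangle inequality gives the claim. ∎

### A.7 Proof of Theorem 3

With probability at least $1-p$, the offline and online confidence events both hold. Then $e(S,g)\le W_j(S)$ for all models and all segments. We work on this event.

**Part I [Constraint satisfaction].** If (18) is feasible at time $t$, Theorem 1(a) applies on $[t,t+T_{\rm s})$. The tightened constraint gives $(x,u)\in\mathbb Z$ there. Moreover,
$$\|x(t+T_{\rm s})-z^\star_{T_{\rm s}}\|\le V_\delta(x(t+T_{\rm s}),z^\star_{T_{\rm s}})\le\delta^\star_{T_{\rm s}^-}\le\bar\delta.$$

**Part II [Recursive feasibility].** Remove the first segment of the optimal solution, and append a copy of the segment that starts at $T_{\rm f}-T_{\rm p}$. Keep the values $w_i$ of all segments, and use the initial scaling $\delta^\star_{T_{\rm s}^-}$.

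The initial constraints hold by Part I. The new plan is continuous by the terminal equality. The constraints on $w_i$ hold because Algorithm 1 retains a minimizing model for each segment.

By the terminal inequality and the monotonicity of (8), the scaling on the appended segment is at most that on its original. So the tightened constraints and the new terminal inequality hold. The other terminal conditions hold by periodicity. The bound on the number of models follows from Step 4 of the algorithm.

**Part III [Convergence].** The appended segment has zero cost. The optimal value therefore decreases by at least the cost of the applied segment. Since $\ell\ge0$, these costs are summable.

**Part IV [Margin].** Use the given trajectory as a plan with $\bar g=g(Pz)$, and set $w_i=C_0N^{-\alpha}$ for all $i$. By the proof of Theorem 2(a), $w_i\ge W_0(S_i)$. Take the $T_{\rm s}$-periodic solution of (8), whose maximum is $\hat\delta$. All constraints of (18) then hold. ∎

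### A.8 Proof of Theorem 4

**Upper bound.** Take $T_{\rm s}=1$, a cube $\Omega$ containing all reachable features, and space-filling locations. Let $\Gamma$ be defined with derivative bounds that cover all feature paths of (19). These paths have speed at least $1$.

Apply the input that maximizes $\mathcal I_\gamma\mu_N$. Its loss is at most $2\sup_\gamma|\mathcal I_\gamma(g-\mu_N)|$, where the supremum is over the paths of (19). By Proposition 1 and (23), the loss exceeds $C(1+\sqrt{\ln(1/p)})N^{-\alpha}$ with probability at most $p$. This holds for every $p\in(0,1)$ with the same controller. Integrating over $p$ gives the upper bound.

**Lower bound.** We use Assouad's method [21, Ch. 2]. Take $m$ as in (24), and set
$$l=\frac1{2m},\qquad h=\frac{l^r}{\|\psi^{(r)}\|_\infty},\qquad a=c_1h^{\nu+1/2}.$$
Split $[1/2,1]$ into $m$ intervals of length $l$ with midpoints $\theta_j$. The $j$-th *gate* is the time interval $[\theta_j,\theta_j+\epsilon l]$, where $\epsilon\le1/4$ is a small constant.

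Fix a unit vector $e_\perp\in\mathbb R^{q-1}$ and a function $\Psi\in C_c^\infty(\mathbb R^{q-1})$ with $|\Psi|\le1$ and $\Psi(\pm e_\perp)=\pm1$. For $\omega\in\{\pm1\}^m$, define
$$g_\omega(\xi)=a\sum_j\omega_j\,\psi\Big(\frac{\xi^1-\theta_j}{\epsilon l}\Big)\Psi\Big(\frac{\xi^\perp-\lambda}h\Big).$$
Since $\epsilon l\ge ch$, the estimate (26) applies. Thus $g_\omega\in\mathcal G$ once $c_1$ is small, depending on $\epsilon$.

Every offset $\lambda$ in a fixed small ball can be reached at rest by time $1/2$. Let $n_j$ count the locations in the support of the $j$-th summand. By averaging, we can choose $\lambda$ in this ball so that $\sum_jn_j\le CNh^{q-1}$.

A controller that knows $\omega$ first moves to $\lambda$. On the $j$-th interval, it follows
$$\xi^\perp(t)=\lambda+\omega_jh\,\psi\big(\tfrac12+(t-\theta_j)/l\big)\,e_\perp,$$
which respects $\|u\|\le1$. It gains $\mathsf G:=a\epsilon l\int\psi$ at each gate, so $x_{\rm c}^\star(g_\omega)\ge m\mathsf G$.

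Now consider any causal controller. Fix its data and its internal randomness, and compare two sign vectors that differ only in $\omega_j$. The two closed-loop trajectories coincide up to time $\theta_j$. During the gate, their lateral positions differ by at most $2(\epsilon l)^r\le C\epsilon h$. Since $\Psi$ is Lipschitz, the gains $\mathsf G_j^\pm\in[-\mathsf G,\mathsf G]$ at this gate satisfy
$$\mathsf G_j^++\mathsf G_j^-\le C\epsilon\,\mathsf G\le\mathsf G/2$$
for small $\epsilon$.

By Pinsker's inequality, the total variation distance between the two data laws is at most $a\sqrt{n_j}/R$. Averaged over $\omega$, the expected gain at gate $j$ is therefore at most $\mathsf G\,(1/4+a\sqrt{n_j}/R)$. For small $c_1$,
$$\frac1m\sum_j\frac{a\sqrt{n_j}}R\le C\sqrt{\frac{a^2Nh^{q-1}}m}\le Cc_1\le\frac14.$$
The expected loss, averaged over $\omega$, is thus at least $m\mathsf G/2\ge ca\ge cN^{-\alpha}$. ∎
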